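# How Far from Optimal Is Proximal Splitting with Continuation? A Sharp Exponent for ℓ₀ Overlapping Group Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating Forward-Backward splitting (AFBS) handles the $\ell_0$ penalized overlapping group lasso through a quadratic penalty that is raised in stages. Existing theory concerns convergence to critical points, which says little here because every pattern of zero groups yields a local minimizer. We ask how far the output can be from the global minimum. Suppose that each variable lies in at most $\Delta$ groups and that the least squares loss has condition number $\kappa$. For orthonormal designs the worst-case approximation ratio is $\Theta(\log\Delta)$. For every $\kappa>1$ it grows polynomially in $\Delta$, and in the limit of slow continuation the exponent is exactly

$$\gamma=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

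The bounds do not depend on the dimension or on the number or sizes of the groups. We also show that never discarding a group selected in an earlier stage reduces the ratio to $\exp(O(\sqrt{\log\Delta}))$ for every fixed $\kappa$.

## Introduction

Structured sparse estimation balances a loss against a regularizer that encodes prior knowledge about the variables. Given possibly overlapping groups $G_1,\dots,G_K$, Zhang, Qian, and Gong (2016) proposed the model

$$\min_{\mathbf x\in\mathbb R^d}\ \Phi(\mathbf x)=f(\mathbf x)+\lambda\sum_{k=1}^K \mathrm I(\mathbf x_{G_k}\neq\mathbf 0),\qquad f(\mathbf x)=\tfrac12\|\mathbf A\mathbf x-\mathbf y\|^2. \tag{1}$$

Their AFBS method gives each group a copy $\mathbf z_k$ of its variables and alternates gradient and thresholding steps on

$$F_\rho(\mathbf x,\mathbf z)=f(\mathbf x)+\sum_{k=1}^K\Big[\lambda\,\mathrm I(\mathbf z_k\ne\mathbf 0)+\frac\rho2\|\mathbf z_k-\mathbf x_{G_k}\|^2\Big]. \tag{2}$$

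A continuation loop multiplies $\rho$ by a factor $\alpha>1$ after each stage. Their analysis concerns convergence to a critical point for fixed $\rho$.

If we set any family of groups to zero and minimize $f$ over the remaining variables, we obtain a local minimizer of (1). The usefulness of the method therefore depends on which of these many points it selects. In this paper we determine the worst-case quality of that selection.

The underlying idea is widely used. Eliminating $\mathbf z$ from (2) gives the truncated quadratic of Blake and Zisserman (1987), and Xu et al. (2011) applied the same continuation to image gradients. The closest analysis is that of Lu and Zhang (2013), who obtain local optimality for penalty decomposition with the ordinary $\ell_0$ norm. Recent work proves whole-sequence convergence to stationary points under vanishing smoothing or growing penalties (Tao 2026; Xu, Li, and Pong 2026). Guarantees on solution quality are known for other homotopies, including Gaussian smoothing (Mobahi and Fisher 2015) and continuation in $\lambda$ with disjoint, incoherent groups (Jiao, Jin, and Lu 2017). Jain, Rao, and Dhillon (2016) analyze hard thresholding for a different overlapping model, in which the support is a union of few groups. We know of no earlier approximation bound for continuation on (2).

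We prove an upper bound from one inequality satisfied at the end of every stage. We then match its exponent with instances on which the actual AFBS iterates perform badly. These instances use a classical fact: the matrix with off-diagonal entries $1/(i-j)$ has bounded norm, whereas its triangular part does not (Kwapień and Pełczyński 1970). Finally, we give a one-line modification that removes the polynomial loss.

## Problem Formulation

We work under two assumptions.

**(A1)** $\mathbf Q=\mathbf A^T\mathbf A$ satisfies $\mathbf I\preceq\mathbf Q\preceq\kappa\mathbf I$.

**(A2)** Every variable belongs to at most $\Delta$ groups, where $\Delta\ge2$.

Any design of full column rank satisfies (A1) after scaling. Groups may be repeated; they can always be made distinct by adding decoupled variables that remain zero.

Let $\Phi_*$ be the minimum of (1), and let $\mathbf u$ be the minimizer of $f$. We call $u_i$ the *target* of variable $i$. Subtracting $f(\mathbf u)$ leaves the iterates unchanged and can only increase approximation ratios. We therefore assume

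$$f(\mathbf x)=\tfrac12(\mathbf x-\mathbf u)^T\mathbf Q(\mathbf x-\mathbf u).$$

**Remark** For $\mathbf Q=\mathbf I$, problem (1) is the selection problem of Rhys (1970) and is solved by a minimum cut. Replacing $\mathbf Q$ by $\mathbf I$ thus gives a $\kappa$-approximation in general. The dependence on $\Delta$ found below is a property of the continuation method.

## Continuation Methods

The *load* of group $k$ is $\rho\|\mathbf x_{G_k}\|^2/(2\lambda)$. The thresholding step sets $\mathbf z_k=\mathbf 0$ if the load is at most one, and we then call the group *closed*. Otherwise it sets $\mathbf z_k=\mathbf x_{G_k}$, and the group is *open*. Let $\mathbf N$ be the diagonal matrix whose entry $n_i$ counts the closed groups containing $i$. The gradient step of AFBS is

$$\mathbf x\leftarrow\mathbf x-\tfrac1\eta\,[\nabla f(\mathbf x)+\rho\mathbf N\mathbf x]. \tag{3}$$

**Algorithm 1** AFBS with continuation

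1. Start from $\mathbf x=\mathbf 0$, $\mathbf z=\mathbf 0$.
2. For $m=0,1,\dots$, set $\rho=\rho_m=\alpha^m/\Delta$ and choose any $\eta\ge\kappa+\rho\Delta$. Alternate (3) with thresholding, starting from the previous pair. Let $(\mathbf x_m,\mathbf z_m)$ be a limit point.
3. Output a limit point $\bar{\mathbf x}$ of $\{\mathbf x_m\}$.

This is Algorithm 3 of Zhang, Qian, and Gong (2016), with every stage run to convergence, a weak initial penalty, and $\rho_{\max}=\infty$. Example 2 explains the choice of $\rho_0$. We also propose the following variant.

**Algorithm 2** One-way continuation

Run Algorithm 1, but at the end of each stage permanently delete the open groups from (2).

The output of either algorithm is evaluated with the original objective $\Phi$.

## Approximation Analysis

Let $R(\Delta,\kappa,\alpha)$ be the least number such that $\Phi(\bar{\mathbf x})\le R\,\Phi_*$ for every run of Algorithm 1 on every instance satisfying (A1) and (A2). Put

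$$\gamma=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad \gamma_\alpha=\log_\alpha\big(1+(\alpha-1)\gamma\big).$$

Then $\gamma_\alpha<1$, and $\gamma_\alpha\to\gamma$ as $\alpha\downarrow1$. Asymptotic notation refers to $\Delta\to\infty$, and $C$ denotes constants depending only on $\kappa$ and $\alpha$.

**Theorem 1** *Let $\alpha>1$.*

*(i) If $\kappa>1$, then $R(\Delta,\kappa,\alpha)\le C\Delta^{\gamma_\alpha}$.*

*(ii) If $\kappa=1$, then*
$$\frac1\alpha\ln\Delta\le R(\Delta,1,\alpha)\le(1+o(1))\frac{\alpha-1}{\ln\alpha}\ln\Delta .$$

The logarithmic bound does not extend to any $\kappa>1$.

**Theorem 2** *Let $\kappa>1$.*

*(i) For every $\alpha>1$ there is $c>0$ such that $R(\Delta,\kappa,\alpha)\ge\Delta^c$ for all large $\Delta$.*

*(ii) For every $\gamma'<\gamma$ there is $\alpha_0>1$ such that, for each $\alpha\in(1,\alpha_0)$, we have $R(\Delta,\kappa,\alpha)\ge\Delta^{\gamma'}$ for all large $\Delta$.*

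*These bounds are attained on instances that work for every admissible choice of step sizes.*

Together, the theorems give, for all $\kappa\ge1$,

$$\lim_{\alpha\downarrow1}\liminf_{\Delta\to\infty}\frac{\ln R}{\ln\Delta}=\lim_{\alpha\downarrow1}\limsup_{\Delta\to\infty}\frac{\ln R}{\ln\Delta}=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$

The mechanism behind Theorem 2 is as follows. A block of relevant variables is wrongly held at zero, and correlated irrelevant variables partly compensate for it. Raising $\rho$ shrinks the compensating variables and amplifies the error. The error is then passed, almost without loss, to a fresh block, whose variables are driven to zero one at a time and thresholded away. This cycle repeats $\Theta(\log\Delta)$ times. It requires open groups to close again, which Algorithm 2 forbids.

**Theorem 3** *Under (A1) and (A2), every output of Algorithm 2 satisfies*
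$$\Phi(\bar{\mathbf x})\le\exp\big(C\sqrt{\ln\Delta}\big)\,\Phi_* .$$

The proofs are in the supplemental material below.

## Examples

We give three exactly solvable examples in place of numerical experiments. All have $\mathbf Q=\mathbf I$.

### Overlapping Group Lasso

While all groups are closed, step (3) moves $x_i$ monotonically toward $u_i/(1+\rho n_i)$. Suppose the loads at these limiting points are at most $1/\alpha$ for all $\rho\ge\rho_0$. Then no load ever exceeds one, and the output is zero.

**Example 1 (Logarithmic loss)** Index $\Delta$ groups cyclically. For $1\le n,j\le\Delta$, create a variable in groups $j,\dots,j+n-1$ with squared target $2\lambda/(\alpha n)$. The limiting load of each group is

$$\frac1\alpha\sum_{n=1}^\Delta\frac{\rho}{(1+\rho n)^2}<\frac1\alpha .$$

Hence $\bar{\mathbf x}=\mathbf 0$, and $\Phi(\mathbf 0)/\Phi(\mathbf u)=\alpha^{-1}\sum_{n\le\Delta}1/n$. This proves the lower bound in Theorem 1(ii).

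**Example 2 (A strong initial penalty)** Suppose we start at $\rho_0=1$ instead. Put one variable in $\Delta$ groups, with $u^2=2\lambda\Delta^2/\alpha$. Again no group opens, and the ratio is at least $\Delta/\alpha$.

### Graph-guided Fusion

**Example 3 (No dimension-free bound)** Replace the regularizer by $\lambda\|\mathbf D\mathbf x\|_0$, where $\mathbf D$ takes consecutive differences and $d$ is even. Use $\eta\ge1+4\rho$. Let $\mathbf u$ equal $-a$ on the first half and $a$ on the second, with $a^2=\lambda/(2\alpha)$.

While all edges are closed, $\mathbf D\mathbf x$ converges to $(\mathbf I+\rho\mathbf D\mathbf D^T)^{-1}\mathbf D\mathbf u$. Comparison with the infinite path, by the maximum principle, puts its entries in $[0,2a/\sqrt{1+4\rho}]$. The iteration for $\mathbf D\mathbf x$ is nonexpansive in the maximum norm. Therefore $\|\mathbf D\mathbf x\|_\infty\le2a\sqrt{\alpha/\rho}$ throughout each stage, and no edge opens. The output is zero, with ratio at least $d/(4\alpha)$.

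## Conclusion

We have determined the worst-case exponent of slow penalty continuation for the $\ell_0$ overlapping group lasso, and shown that one-way continuation has exponent zero. The lower bounds are asymptotic, involve large constants, and do not describe typical data. We have not determined the exact exponent for fixed $\alpha$ or whether Theorem 3 is tight. Rank-deficient designs are not covered.

## Supplemental Material

### Proof of Theorem 1

Within a stage, each iteration decreases $F_\rho$ by at least $\eta/2$ times the squared step in $\mathbf x$. So the iterates are bounded and the steps tend to zero. Passing to a subsequence with a constant set of closed groups shows that every limit point is an *equilibrium*. By this we mean that

$$\nabla f(\mathbf x)+\rho\mathbf N\mathbf x=\mathbf 0,$$

closed groups have load at most one, and open groups have load at least one.

At the equilibrium of stage $m$, put

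$$W_m=\tfrac{\rho_m}2\mathbf x_m^T\mathbf N_m\mathbf x_m,\qquad E_m=f(\mathbf x_m)+W_m+\lambda\cdot\#\{\text{open groups}\}.$$

Stage $m+1$ starts at the value $E_m+(\alpha-1)W_m$. Hence $F_\rho\le\alpha E_m$ throughout that stage, and

$$E_{m+1}\le E_m+(\alpha-1)W_m. \tag{4}$$

Nonzero entries of $\mathbf N_m$ are at least one, and $\|\nabla f\|^2\le2\kappa f$. Thus $W_m\le\|\nabla f(\mathbf x_m)\|^2/(2\rho_m)\le\kappa E_m/\rho_m$. A group that stays closed along a subsequence of stages vanishes in its limit. Iterating (4) therefore gives, for every $m$,

$$\Phi(\bar{\mathbf x})\le\sup_{j\ge m}E_j\le E_m\exp(\alpha\kappa/\rho_m). \tag{5}$$

Fix a global minimizer $\mathbf x^*$ with $s$ nonzero groups. Let $U$ be the union of its zero groups, and let $T$ be the complement of $U$. At an equilibrium, split $W=W_T+W_U$ by coordinates. At most $s$ groups meet $T$, and each closed group contributes at most $\lambda$. Hence

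$$W_T\le\lambda s,\qquad \tfrac12\|\mathbf u_U\|^2\le f(\mathbf x^*),\qquad \Phi_*=f(\mathbf x^*)+\lambda s. \tag{6}$$

**Lemma 1** *We have $E_0\le5\Phi_*$, and $\sqrt{W_m}\le\sqrt{\gamma E_m}+\sqrt{\Phi_*}$ for all $m$.*

*Proof.* Drop the index $m$. Write $\mathbf e=\mathbf u-\mathbf x$ and $\mathbf r=\mathbf Q\mathbf e=\rho\mathbf N\mathbf x$, so that $2f=\langle\mathbf r,\mathbf e\rangle\ge\|\mathbf e\|^2$.

At stage zero, $\rho n_i\le1$. Thus $\frac12\|\mathbf r_T\|^2\le W_T$ and $r_ie_i=\rho n_i(u_i-e_i)e_i\le u_i^2/4$. It follows that

$$2f\le W_T+\tfrac12\|\mathbf e\|^2+\tfrac14\|\mathbf u_U\|^2,$$

so $f\le\Phi_*$. Each group contributes $\min(\lambda,\frac\rho2\|\mathbf x_{G_k}\|^2)$ to $E_0$. Hence

$$E_0\le f+\lambda s+\tfrac12\|\mathbf x_U\|^2\le f+\lambda s+\|\mathbf u_U\|^2+\|\mathbf e\|^2\le5\Phi_* .$$

At any stage, the inequality $(\mathbf Q-\mathbf I)(\mathbf Q-\kappa\mathbf I)\preceq0$ gives

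$$\|\mathbf r-\sqrt\kappa\,\mathbf e\|^2\le2(\sqrt\kappa-1)^2f .$$

We also have $\|(\mathbf r+\sqrt\kappa\,\mathbf x)_U\|^2\ge4\sqrt\kappa\,\langle\mathbf r_U,\mathbf x_U\rangle=8\sqrt\kappa\,W_U$. Since $\mathbf r+\sqrt\kappa\,\mathbf x=(\mathbf r-\sqrt\kappa\,\mathbf e)+\sqrt\kappa\,\mathbf u$,

$$\sqrt{8\sqrt\kappa\,W_U}\le(\sqrt\kappa-1)\sqrt{2f}+\sqrt\kappa\,\|\mathbf u_U\| .$$

Dividing by $\sqrt2(\sqrt\kappa+1)$ and using (6) gives the first inequality below. The second is Cauchy–Schwarz:

$$\sqrt{(1-\gamma)W_U}-\sqrt{\gamma f}\le\sqrt{f(\mathbf x^*)},\qquad \sqrt{\gamma W_U}+\sqrt{(1-\gamma)f}\le\sqrt E .$$

Adding them with weights $\sqrt{1-\gamma}$ and $\sqrt\gamma$ yields $\sqrt{W_U}\le\sqrt{f(\mathbf x^*)}+\sqrt{\gamma E}$. Square and add $W_T\le\lambda s$. ∎

If $\kappa>1$, then (4), Lemma 1, and the triangle inequality in $\mathbb R^2$ give

$$\sqrt{E_{m+1}}\le\alpha^{\gamma_\alpha/2}\sqrt{E_m}+\sqrt{(\alpha-1)\Phi_*}.$$

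Consequently,

$$E_m\le C(\rho_m\Delta)^{\gamma_\alpha}\Phi_*\qquad\text{for all }m. \tag{7}$$

Apply (5) at the first $m$ with $\rho_m\ge1$ to obtain (i). If $\kappa=1$, then $E_m\le(5+(\alpha-1)m)\Phi_*$. Apply (5) at the first $m$ with $\rho_m\ge\ln\Delta$ to obtain the upper bound in (ii). ∎

### Proof of Theorem 2

We first show that weak correlations can pass an error between two blocks almost without loss. We then force AFBS to follow a prescribed schedule, and finally combine the two constructions.

#### Step 1: Passing the error between blocks

For $0<\varepsilon<1/\pi$, define the symmetric $M\times M$ matrix

$$H_{pq}=\frac{\varepsilon}{M+1-p-q},$$

with $H_{pq}=0$ when $p+q=M+1$. Hilbert's inequality states that the matrix with entries $1/(i-j)$ and zero diagonal has spectral norm at most $\pi$ (Schur 1911). Reversing the columns gives $\|\mathbf H\|\le\pi\varepsilon<1$.

Let

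$$\boldsymbol\Sigma=\begin{pmatrix}\mathbf I&\mathbf H\\ \mathbf H&\mathbf I\end{pmatrix}.$$

Let $P(p,q)$ consist of the first $p$ indices of the first block and the first $q$ of the second. Given $\mathbf v\in\mathbb R^M$, define $w_1,\dots,w_M$ successively by

$$w_q=\boldsymbol\Sigma_{iP}\boldsymbol\Sigma_{PP}^{-1}(\mathbf v,\mathbf w)_P,\qquad i=M+q,\quad P=P(M-q,q-1). \tag{8}$$

This defines a linear map $\mathbf w=\mathbf S\mathbf v$. A *$\delta$-transfer* is a map obtained in the same way when, separately for each $q$, the two identity blocks are multiplied by scalars in $[e^{-\delta},e^\delta]$.

**Lemma 2** *For every $\varepsilon\in(0,1/\pi)$ and $\zeta>0$ there are $M$, $\delta>0$, and a unit vector $\mathbf v$ such that*
$$\|\mathbf S_l\cdots\mathbf S_1\mathbf v\|^2\ge e^{-\zeta l}$$
*for all $l$ and all $\delta$-transfers $\mathbf S_1,\dots,\mathbf S_l$.*

*Proof.* For arbitrary $\mathbf v,\mathbf w$, and with $i,P$ as in (8), put

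$$\xi_q(\mathbf v,\mathbf w)=\frac{w_q-\boldsymbol\Sigma_{iP}\boldsymbol\Sigma_{PP}^{-1}(\mathbf v,\mathbf w)_P}{(1-\boldsymbol\Sigma_{iP}\boldsymbol\Sigma_{PP}^{-1}\boldsymbol\Sigma_{Pi})^{1/2}} .$$

The denominator lies in $(0,1]$. Moreover, $\boldsymbol\xi(\mathbf v,\mathbf w)=\mathbf X(\mathbf w-\mathbf S\mathbf v)$ for an invertible triangular matrix $\mathbf X$.

Let $\mathcal E(p,q)=(\mathbf v,\mathbf w)_P^T\boldsymbol\Sigma_{PP}^{-1}(\mathbf v,\mathbf w)_P$ with $P=P(p,q)$. The Schur complement formula and the symmetry between the blocks give

$$\mathcal E(M-q,q)-\mathcal E(M-q,q-1)=\xi_q(\mathbf v,\mathbf w)^2,$$
$$\mathcal E(p,M-p)-\mathcal E(p-1,M-p)=\xi_p(\mathbf w,\mathbf v)^2.$$

Sum each line and subtract:

$$\|\mathbf w\|^2-\|\mathbf v\|^2=\|\mathbf X(\mathbf w-\mathbf S\mathbf v)\|^2-\|\mathbf X(\mathbf v-\mathbf S\mathbf w)\|^2 .$$

With $\mathbf B=\mathbf X^T\mathbf X\succ0$, comparing coefficients gives $\mathbf B-\mathbf S^T\mathbf B\mathbf S=\mathbf I$ and $\mathbf B\mathbf S=\mathbf S^T\mathbf B$. Hence $\mathbf B=(\mathbf I-\mathbf S^2)^{-1}$, which commutes with $\mathbf S$. It follows that $\mathbf S$ is symmetric and $\|\mathbf S\|<1$. In particular,

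$$\|\boldsymbol\xi(-\mathbf 1,\mathbf 1)\|^2=\mathbf 1^T(\mathbf I+\mathbf S)(\mathbf I-\mathbf S)^{-1}\mathbf 1\le\frac{2M}{1-\|\mathbf S\|}. \tag{9}$$

For $P$ as in (8), the off-diagonal block of $\boldsymbol\Sigma_{PP}$ has positive entries and norm below one. By the Neumann series, every entry in the first block of $\boldsymbol\Sigma_{PP}^{-1}(-\mathbf 1,\mathbf 1)_P$ is at most $-1$. Therefore

$$\xi_q(-\mathbf 1,\mathbf 1)\ge1+\varepsilon\sum_{j=1}^{M-q}\frac1j .$$

Together with (9), this shows that $\|\mathbf S\|\to1$ as $M\to\infty$.

Fix $M$ with $\|\mathbf S\|>e^{-\zeta/2}$. Let $\boldsymbol\Pi$ project onto the eigenspaces of $\mathbf S$ with eigenvalues of largest modulus. Let $\mu<\|\mathbf S\|$ bound the moduli of the other eigenvalues, with $\mu=0$ if there are none. By continuity, for small $\delta$ every $\delta$-transfer is within some $\delta'$ of $\mathbf S$, where

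$$\|\mathbf S\|-2\delta'\ge\max(\mu+2\delta',e^{-\zeta/2}).$$

Such a map preserves the cone $\|(\mathbf I-\boldsymbol\Pi)\mathbf v\|\le\|\boldsymbol\Pi\mathbf v\|$. On this cone it multiplies $\|\boldsymbol\Pi\mathbf v\|$ by at least $e^{-\zeta/2}$. Take $\mathbf v$ in the range of $\boldsymbol\Pi$. ∎

#### Step 2: Making AFBS follow a schedule

Set $\lambda=1/2$, so that loads equal $\rho\|\mathbf x_{G_k}\|^2$, and put $L=\ln\Delta$. Let $\tau$ be the least positive integer multiple of $\ln\alpha$ with $\cosh\tau>\alpha$. Note that $\tau\to0$ as $\alpha\downarrow1$. Let $t_0$ be the first $\rho_m\ge e^{\sqrt L}/\Delta$, and write $t_j=t_0e^{j\tau}$. The numbers $t_j\in[t_0,e^{-\sqrt L}]$ are called *ticks*. Each tick is the penalty parameter of a stage.

A *schedule* consists of a quadratic loss $f_c$ satisfying (A1), with minimum zero, whose variables are of two kinds.

- A *spring* has target zero and an integer strength $\nu_i\in[1,\Delta]$.
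- A *pin* has a window $[a,b]$, where $a$ is a tick and $b\ge a$ is a tick or $\infty$. There are $O(L)$ pins.

At a tick $t$, let $I$ be the set of pins whose windows start at $t$. Let $P$ be the set of other pins whose windows contain $t$. The *ideal state* $\hat{\mathbf x}$ minimizes

$$f_c(\mathbf x)+\frac t2\sum_{\text{springs}}\nu_ix_i^2\quad\text{subject to }\mathbf x_P=\mathbf 0. \tag{10}$$

The schedule is *valid* if $t\|\hat{\mathbf x}_I\|^2\le1/L$ at every tick.

**Lemma 3** *For large $\Delta$, every valid schedule yields an instance satisfying (A1) and (A2) with $\Phi_*=O(\Delta L^3)$, on which every output of Algorithm 1 obeys*
$$\Phi(\bar{\mathbf x})\ge\frac12\sum_{\text{pins with }b=\infty}u_i^2 .$$

*Proof.* **Construction.** Let $h$ be the power of two in $(\Delta/4,\Delta/2]$. Give each pin $h$ groups of its own, each containing that pin.

We control these groups with *clocks*. To add a clock with parameters $(\nu,w,\beta^2)$, split the $h$ groups into blocks of size $w$. For each block, create a variable that belongs to those $w$ groups and has the separate loss $\frac12(x-\beta)^2$, with $\beta\ge0$. Assign it strength $\nu$.

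Every variable of positive strength $\nu$, whether a spring or a clock, is implemented by $n$ copies with values $x/\sqrt n$. Each copy inherits the original group memberships and receives $\nu$ singleton groups. Formally, if $\mathbf V$ is this isometric embedding, we use the target $\mathbf V\mathbf u$ and the Hessian $\mathbf V\mathbf Q\mathbf V^T+\mathbf I-\mathbf V\mathbf V^T$. This preserves (A1). By symmetry, copies remain equal, and the $h$ groups of a pin always have equal loads. We may thus call a pin open or closed.

Fix $c$ with $1/\cosh\tau<c<1/\alpha$. For a pin with window $[a,b]$, define

$$\phi(\rho)=c\,\frac{a/\rho+\rho/b}{1+a/b}=:\frac{c_1}\rho+c_2\rho .$$

Then $\phi\le c$ on the window, and $\phi\ge c\cosh\tau>1$ at ticks outside it. Let $w$ and $\nu$ be the least powers of two that are at least $1/a$ and $L/a$, respectively. Give the pin the clocks

$$(0,1,c_2),\qquad(\nu,w,c_1\nu^2),\qquad(\nu',\nu',10\nu')\ \text{ for }\nu'=\nu,2\nu,4\nu,\dots,h .$$

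For large $\Delta$ we have $w\le\nu\le h$, so (A2) holds.

**The optimum.** Set all variables of positive strength to zero and all others to their targets. Then $f_c=0$. For each pin, the groups cost at most $h/2$, the second clock costs $O(hL^2)$, and the last family of clocks costs $O(hL)$. Thus $\Phi_*=O(\Delta L^3)$, uniformly in $n$.

By (5) and (7), $F_\rho$ is bounded over the whole run independently of $n$. If one singleton group opened, at least $n$ would open by symmetry, at cost $\lambda n$. Choose $n$ so large that this is impossible. In the original coordinates, strength $\nu$ then acts exactly as the term $\rho\nu x^2/2$. Since $\gamma_\alpha<1$, (7) also gives

$$\sup_{\rho_m\ge t_0}\frac{E_m}{\rho_mh^2}=O\big(e^{-(1-\gamma_\alpha)\sqrt L}L^3\big)=o(1). \tag{11}$$

**Clock loads.** At an equilibrium, the clocks of a pin contribute a load between

$$\phi^-(\rho)=\sum\frac{\rho\beta^2}{(1+\rho\nu+\rho w)^2}\quad\text{and}\quad\phi^+(\rho)=\sum\frac{\rho\beta^2}{(1+\rho\nu)^2},$$

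where each term uses the parameters of one clock. Step (3) replaces a clock variable by a convex combination of its current value and one of its two equilibrium values. So throughout stage $m+1$, the clocks contribute at most $\alpha\phi^+(\rho_m)$. On the window,

$$\phi^+\le\phi+20/L\le c+o(1). \tag{12}$$

At a tick $\rho$ outside the window we have $\phi^-(\rho)>1$. To see this, let $\nu$ be the strength of the second clock.

- If $\rho\nu\ge\sqrt L$, the first two clocks contribute $(1-o(1))\phi(\rho)$, since $\rho\le e^{-\sqrt L}$ and $w/\nu\le2/L$.
- If $1/2\le\rho\nu\le\sqrt L$, the second clock contributes at least $c_1/(16\rho)\ge c\sqrt L/32$.
- If $\rho\nu\le1/2$, some $\nu'$ has $\rho\nu'\in[1/4,1/2]$, and that clock contributes at least $10/9$.

Hence a pin is open at the equilibrium of every tick outside its window.

**A closed pin stays closed within its window.** Suppose pin $i$ is closed at the end of stage $m$, with $\rho_m$ in its window. Put $Y=\sqrt{2\kappa\alpha E_m}$. Then $\|\nabla f\|\le Y$ throughout stage $m+1$, and initially $|x_i|\le Y/(\rho_mh)$. While the pin is closed, its update is

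$$x_i\leftarrow(1-\rho_{m+1}h/\eta)x_i-\nabla_if/\eta,$$

which preserves this bound. By (11) and (12), its load stays below $\alpha c+o(1)<1$. So it remains closed throughout stage $m+1$.

**Each pin closes when its window starts.** We use induction over the ticks. At the equilibrium of tick $t$, the preceding arguments show that the set of closed pins is $P'=P\cup I'$ for some $I'\subseteq I$. The equilibrium equation and (11) give $t\|\mathbf x_{P'}\|^2=o(1)$.

Restrict attention to pins and springs. Let $\mathbf d=\mathbf x-\hat{\mathbf x}$, and let $\mathbf G\succeq\mathbf I$ be the Hessian of the objective in (10). The vector $\mathbf G\mathbf d$ is supported on $P'$. Thus $\mathbf d$ minimizes $\mathbf d^T\mathbf G\mathbf d$ among vectors with the same restriction to $P'$. Comparing with the vector that vanishes off $P'$, and hence on all springs, gives

$$\|\mathbf d\|^2\le\kappa\|\mathbf d_{P'}\|^2\le\kappa(\|\mathbf x_{P'}\|+\|\hat{\mathbf x}_I\|)^2 .$$

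Validity now implies $t\|\mathbf x_I\|^2=o(1)$. By (12), every pin in $I$ has load below one, so $I'=I$. All these estimates are uniform over the ticks.

Pins with $b=\infty$ therefore remain closed forever and vanish in $\bar{\mathbf x}$. The claim follows from $\mathbf Q\succeq\mathbf I$. ∎

#### Step 3: Repeated amplification

Let $\theta_*=(\kappa-1)/(\kappa+1)$. Choose $\theta\in(0,\theta_*)$ and $\zeta>0$, and put $\varepsilon=(\theta_*-\theta)/(2\pi)$. Take $M,\delta,\mathbf v$ from Lemma 2. Define

$$\sigma(s)=1-\frac{\theta^2s}{1+s},\qquad\sigma_+=\sigma(\omega),\qquad\sigma_-=\sigma(\omega e^{J\tau}).$$

Here $\omega>0$ and the integer $J\ge M$ will be chosen independently of $\Delta$, so that

$$\Big|\ln\frac{\sigma(\omega e^{q\tau})}{\sigma_+}\Big|<\delta,\qquad\Big|\ln\frac{\sigma(\omega e^{(J+q)\tau})}{\sigma_-}\Big|<\delta\qquad(1\le q\le M). \tag{13}$$

Let $\bar l$ be the largest integer for which $t_{\bar lJ}$ is a tick. Then $\bar l=(1-o(1))L/(J\tau)$.

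**The loss.** Create layers $l=0,\dots,\bar l$, each with $M$ pins and one spring per pin. Let $\mathbf C$ be the symmetric matrix whose nonzero entries are:

- ones on the diagonal;
- $\theta$ between each pin and its spring;
- the block $\sqrt{\sigma_+\sigma_-}\,\mathbf H$ between the pins of consecutive layers.

Then $\|\mathbf C-\mathbf I\|\le\theta+2\pi\varepsilon=\theta_*$. Give $f_c$ the Hessian $(1+\theta_*)\mathbf C^{-1}$, which satisfies (A1). The springs in layer $l$ have strength

$$\nu_l=\big\lceil(1+\theta_*)\omega/t_{(l-1)J}\big\rceil .$$

For large $\Delta$ these strengths are at most $\Delta$, and they tend to infinity uniformly in $l$.

**The windows.** Pin $p$ of layer $l$ has window $[t_{(l-1)J+p},\,t_{lJ+M-p}]$, except that windows in layer zero start at $t_0$ and those in layer $\bar l$ never end. For $0\le l<\bar l$ and $1\le q\le M$, the set $I$ at tick $t_{lJ+q}$ consists of pin $q$ of layer $l+1$. The set $P$ consists of the first $M-q$ pins of layer $l$ and the first $q-1$ pins of layer $l+1$. This is the pattern in (8).

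**The targets.** At such a tick $t$, put $\mathbf g=\mathbf C^{-1}(\mathbf u-\hat{\mathbf x})$ and $s_j=t\nu_j/(1+\theta_*)$. Optimality in (10) says that $\mathbf g$ vanishes on pins outside $P$. For a pin $i$ in layer $j$ with spring $i'$, it gives

$$g_{i'}=s_j\hat x_{i'}=-s_j(\theta g_i+g_{i'}).$$

Eliminating the springs leaves $\hat{\mathbf x}=\mathbf u-\tilde{\mathbf C}\mathbf g$ on the pins. Here $\tilde{\mathbf C}$ has diagonal blocks $\sigma(s_j)\mathbf I$ and the same blocks between layers as $\mathbf C$. Thus the pin $i\in I$ has

$$\hat x_i=u_i-\tilde{\mathbf C}_{iP}\tilde{\mathbf C}_{PP}^{-1}\mathbf u_P .$$

Give the pins of layer zero the targets $\mathbf u^0=\mathbf v/\sqrt{Lt_0}$. Define every later pin target successively by requiring $\hat x_i=0$. At $t_0$ we have $P=\emptyset$ and $\hat{\mathbf x}=\mathbf u$. The schedule is therefore valid.

At tick $t_{lJ+q}$,

$$s_l=(1+o(1))\,\omega e^{(J+q)\tau},\qquad s_{l+1}=(1+o(1))\,\omega e^{q\tau}.$$

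By (13), the map from $\mathbf u^l/\sqrt{\sigma_-}$ to $\mathbf u^{l+1}/\sqrt{\sigma_+}$ is a $\delta$-transfer for large $\Delta$. Lemma 2 gives

$$\|\mathbf u^{\bar l}\|^2\ge\frac{(e^{-\zeta}\sigma_+/\sigma_-)^{\bar l}}{Lt_0}.$$

Since $1/(Lt_0)=\Delta^{1-o(1)}$, Lemma 3 yields

$$\liminf_{\Delta\to\infty}\frac{\ln R}{\ln\Delta}\ge\frac{\ln(\sigma_+/\sigma_-)-\zeta}{J\tau}. \tag{14}$$

**Part (i).** Fix any $\theta\in(0,\theta_*)$, and take $\zeta=-\frac12\ln(1-\theta^2)$ and $\omega=e^{-J\tau/2}$. As $J\to\infty$, both logarithms in (13) tend to zero and $\ln(\sigma_+/\sigma_-)\to2\zeta$. A large fixed $J$ makes (14) positive.

**Part (ii).** Put $\chi=1-\theta^2$ and $\omega=\chi^{-1/2}$. The function

$$-\frac{d\ln\sigma}{d\ln s}=\frac s{1+s}-\frac{\chi s}{1+\chi s}$$

takes values in $[0,1]$ and equals $(1-\sqrt\chi)/(1+\sqrt\chi)$ at $s=\omega$. As $\theta\uparrow\theta_*$, we have $\sqrt\chi\to2\sqrt\kappa/(\kappa+1)$, so this value tends to $\gamma$.

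Fix $\gamma''\in(\gamma',\gamma)$. Choose $\theta$ and then $\Lambda>0$ so that the function exceeds $\gamma''$ on $[\omega,\omega e^{2\Lambda}]$. Take $\zeta=(\gamma''-\gamma')\Lambda/2$. These choices determine $M$ and $\delta$ independently of $\alpha$.

For all $\alpha$ close enough to one, $M\tau<\min(\delta,\Lambda)$. With $J=\lceil\Lambda/\tau\rceil$, we have $J\ge M$ and $\Lambda\le J\tau\le2\Lambda$, and (13) holds. The right side of (14) is at least $\gamma''-\zeta/\Lambda>\gamma'$. ∎

### Proof of Theorem 3

Count deleted groups as open in $E_m$. Then (4), (5), (6), and $E_0\le5\Phi_*$ remain valid. In addition, $\mathbf N_{m'}\preceq\mathbf N_m$ for $m'\ge m$. Put

$$V_m=f(\mathbf x_m)+W_m=\min_{\mathbf x}\Big\{f(\mathbf x)+\frac{\rho_m}2\mathbf x^T\mathbf N_m\mathbf x\Big\}.$$

Test the minimum defining $V_{m'}$ with the vector that equals $\mathbf x_m$ on $T$ and zero on $U$. By (A1) and (6),

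$$V_{m'}\le\kappa V_m+\kappa f(\mathbf x^*)+\alpha^{m'-m}\lambda s\le\kappa V_m+\max(\kappa,\alpha^{m'-m})\Phi_* . \tag{15}$$

Fix an integer $p$ with $B=\alpha^p\ge2\kappa$. We claim that $V_m\le5B^j\Phi_*$ whenever $m\le pj(j+1)/2$. This holds for $j=0$. For $j\ge1$, apply (15) from stage $pj(j-1)/2$ and use $5\kappa B^{j-1}+B^j\le5B^j$.

The first stage with $\rho_m\ge1$ has index $O(\ln\Delta)$. Up to that stage, the claim gives $W_m\le V_m\le\exp(C\sqrt{\ln\Delta})\Phi_*$. Summing (4) and applying (5) completes the proof. ∎
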